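# Shortest Experiments for Data-driven Localized Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling a large network from data is practical only if the experiment need not grow with the network. We determine the experiment length required by localized System Level Synthesis (SLS), for linear networks that have a known graph and are $d$-localizable at every horizon. For noise-free data and each initial state, we give an exact formula for the shortest trajectory from which any method can recover the localized system responses. When this length is finite, almost every input attains it using one-hop data only. Under global or local controllability, it is at most linear in the dimensions of a $(d+1)$-hop neighborhood, whatever the network size and prediction horizon. This corrects and sharpens a theorem of Amo Alonso, Yang and Matni, whose excitation hypothesis we show to be insufficient. Under the same assumptions, we give a deterministic distributed experiment that succeeds from every initial state and perturbs each actuator once. Given uniform bounds on the dynamics, the signals and local reachability, a variant tolerates small adversarial disturbances, with length and error bounds independent of the network size.

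## 1 Introduction

Localized control confines the effect of each disturbance to a few hops, so that a controller for a large network can be computed one neighborhood at a time. When the model is unknown, one would like the experiment to scale in the same way. The difficulty is that a neighborhood is also driven by the states around it. These signals are produced by the rest of the network, and the experimenter cannot choose them. In this paper we show that the property that makes localized control feasible also limits how long an experiment must be.

**Prior work:** The fundamental lemma (Willems et al., 2005) represents all trajectories of a controllable linear system by one trajectory with a persistently exciting (PE) input. Xue and Matni (2020) used it to parametrize the system responses of SLS (Anderson et al., 2019). Our starting point is Theorem 2 of Amo Alonso et al. (2021). It states that local Hankel matrices parametrize all localized responses if the local inputs are PE of an order set by the neighborhood. This hypothesis calls for a length quadratic in the neighborhood size and increasing with the horizon. As we show, it also leaves the boundary states unaccounted for.

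Allibhoy and Cortés (2020) represent network trajectories by one-hop data. They assume either PE of an order exceeding the global state dimension, or PE of the neighbors' states. They note that the second condition can only be checked after the experiment and may be unattainable. Yan et al. (2023) also use an excitation order that depends on the whole network. Fattahi et al. (2019) learn distributed controllers from a number of samples logarithmic in the dimension, under stochastic noise and a stability assumption.

For a single system, shortest experiments are known (van Waarde, 2021; Gramlich and Ebenbauer, 2022; Camlibel et al., 2025). Inputs that work for a whole class of systems are studied by Shakouri et al. (2025, 2026), and online design under bounded disturbances by Wang et al. (2026). Applied to a general network, these designs need at least as many samples as there are global states. We know of no earlier valid guarantee that an experiment of size-independent length yields the localized responses of a general localizable network.

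**Contributions:** We assume that the graph is known and the local states are measured. Our main result, Theorem 1, concerns noise-free networks that are $d$-localizable at every horizon.

- It gives the exact minimum experiment length for each network and initial state. The lower bound covers adaptive and centralized methods. When the minimum is finite, almost every input attains it with one-hop data.
- It bounds this length linearly in local dimensions, independently of the horizon. This holds under the local controllability hypothesis of Amo Alonso et al. (2021), and also under global controllability alone.
- For controllable networks, it restores their Hankel parametrization for almost every input of a locally determined length.

The exceptional inputs depend on the initial state, and this is unavoidable. If the network is observable from one local scalar signal, a fixed input that serves all initial states must be longer than the global state dimension (Theorem 2). Local feedback removes this obstruction for localizable networks under either controllability hypothesis (Theorem 3). With quantitative local bounds, it also gives an approximate parametrization from noisy data, uniformly in the network size (Theorem 4).

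**Paper structure:** Section 2 states the problem. Section 3 recalls localized SLS and gives a counterexample to the earlier theorem. Section 4 finds the shortest experiment, and Section 5 presents the distributed algorithm. Section 6 works out a benchmark, and Section 7 concludes.

**Notation:** For a set $\mathcal W$ of subsystems, $[x]_{\mathcal W}$ collects the corresponding components of $x$. The state and input dimensions of $\mathcal W$ are $n_{\mathcal W}$ and $p_{\mathcal W}$. A vector is *supported on* $\mathcal W$ if its other components vanish. The letters $\eta,\xi,\zeta,\mu$ denote row vectors, which we pad with zeros when convenient. The Hankel matrix $H_L(\cdot)$ has as columns the length-$L$ windows of its arguments over times $0,\dots,T-1$. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

The network $x(t+1)=Ax(t)+Bu(t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^p$, consists of $N$ subsystems

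$$[x(t+1)]_i=\sum_{j\in\mathcal N_i}[A]_{ij}[x(t)]_j+[B]_{ii}[u(t)]_i. \tag{1}$$

The sets $\mathcal N_i\ni i$ are known and the blocks are unknown. A subsystem may have no input. We write $\mathcal M$ for the linear space of pairs $(A,B)$ of this form, and set

$$m_i:=n_{\mathcal N_i}+p_i .$$

**Definition 1.** Draw an edge $j\to i$ when $j\in\mathcal N_i$. Then $\mathbf{in}_i(r)$ is the set of subsystems that reach $i$ in at most $r$ edges, and $\mathbf{out}_i(r)$ is the set of those that $i$ reaches in at most $r$ edges. For a set $\mathcal W$, put $\mathbf{in}_{\mathcal W}(r)=\bigcup_{i\in\mathcal W}\mathbf{in}_i(r)$.

An *experiment of length $T$* starts at a state $x(0)=x_0$ that we do not choose. It applies $u(0),\dots,u(T-1)$ and records $x(0),\dots,x(T)$. The data are noise-free except in Section 5.2.2. A pair in $\mathcal M$ is *consistent* if it reproduces the record of the entire network.

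We ask for the least $T$ at which the record can replace the model in localized model predictive control (MPC), and for ways to generate such a record locally.

## 3 Data-driven System Level Synthesis

This section recalls the objects to be recovered and examines the existing local parametrization.

### 3.1 Localized System Responses

Fix a horizon $L\ge2$. A response $\mathbf\Phi=(\Phi_x[t],\Phi_u[t])_{t=0}^{L-1}$ is *achievable* if

$$\Phi_x[0]=I,\qquad \Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t]\quad(0\le t\le L-2). \tag{2}$$

Let $\mathbf\Phi^i$ be the block column belonging to subsystem $i$. The response is *$d$-localized* if, for all $i$ and $t$, the columns of $\Phi_x^i[t]$ are supported on $\mathbf{out}_i(d)$ and those of $\Phi_u^i[t]$ on $\mathbf{out}_i(d+1)$. Let $\mathcal S_{d,L}$ be the set of achievable $d$-localized responses.

At the current state $\hat x$, localized MPC with cost $f$ and constraint set $\mathcal P$ solves

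$$\min_{\mathbf\Phi}\ f(\mathbf\Phi\hat x)\quad\text{s.t.}\quad \mathbf\Phi\hat x\in\mathcal P,\quad \mathbf\Phi\in\mathcal S_{d,L}. \tag{3}$$

We invoke the next two assumptions where they are needed.

**Assumption 1.** The network is $d$-localizable: $\mathcal S_{d,L}\neq\emptyset$ for every $L$.

**Assumption 2.** Either $(A,B)$ is controllable, or its truncation to $\mathbf{in}_i(d+2)$ is controllable for every $i$.

Amo Alonso et al. (2021) assume localizability with $d$ chosen independently of the horizon (their Remark 1), together with the second alternative of Assumption 2.

**Remark 1.** It suffices to check Assumption 1 for one $L>\max_i n_{\mathbf{out}_i(d)}$. Consider the states that inputs on $\mathbf{out}_i(d+1)$ can keep supported on $\mathbf{out}_i(d)$ at times $0,\dots,h$. These subspaces decrease with $h$, and each determines the next. They are therefore constant from $h=n_{\mathbf{out}_i(d)}$ on, as in the invariant subspace algorithm (Wonham, 1985).

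### 3.2 The Local Hankel Parametrization

Let $\mathcal W_i=\bigcup_{j\in\mathbf{out}_i(d+1)}\mathcal N_j$. The *Hankel form* is the set of $d$-localized $\mathbf\Phi$ with $\Phi_x[0]=I$ such that, for each $i$ and some $\mathbf G^i$,

$$[\mathbf\Phi^i]_{\mathcal W_i}=H_L([x]_{\mathcal W_i},[u]_{\mathcal W_i})\,\mathbf G^i. \tag{4}$$

On a symmetric graph $\mathcal W_i=\mathbf{in}_i(d+2)$, and this is the parametrization of Amo Alonso et al. (2021). We call a parametrization *exact* if it describes precisely $\mathcal S_{d,L}$. Their Theorem 2 asserts exactness when each $[u]_{\mathbf{in}_i(d+1)}$ is PE of order $n_{\mathbf{in}_i(d)}+L$, meaning that its Hankel matrix of that depth has full row rank. In fact no order of local excitation suffices.

**Proposition 1.** For every $d$ and $N\ge2d+5$, there is a stable chain that satisfies Assumption 1 and both alternatives of Assumption 2, and has the following property. For every $K$, some experiment from $x_0=0$ makes every $[u]_{\mathbf{in}_i(d+1)}$ PE of order $K$, while the Hankel form is empty.

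*Proof.* Take scalar subsystems, $B=I$, and $[A]_{ij}=1/4$ for $|i-j|\le1$. The response with $\Phi_u[0]=-A$ and all later terms zero is $d$-localized. Any signal $x$ is a trajectory, with input $u(t)=x(t+1)-Ax(t)$.

Fix $i$ and write $\mathbf{in}_i(d+1)=\{l,\dots,l'\}$. Choose a signal $v$ on these subsystems that is nonzero at finitely many $t\in\mathbb Z$ and contains a segment that is PE of order $K$. If $l'<N$, set $[x]_j=0$ for $j\le l$ and for $j>l'+1$, and define successively

$$[x(t)]_{j+1}=4\big([x(t+1)]_j-[v(t)]_j\big)-[x(t)]_j-[x(t)]_{j-1},\qquad j=l,\dots,l'.$$

This trajectory has finite duration, local input $v$, and $[x]_1\equiv0$. If $l'=N$, then $l\ge3$, and the mirror-image construction has the same properties.

Shift the $N$ trajectories into disjoint intervals of positive time and add them. Every local input is then PE of order $K$. But $[x]_1\equiv0$, so (4) is incompatible with $\Phi_x[0]=I$. ∎

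The earlier proof treats the boundary states as inputs, so it needs them to be PE as well. Section 6 shows that this can fail for every input.

## 4 Localized Data-Driven System Level Synthesis

We first characterize the records that determine $\mathcal S_{d,L}$. We then compute how fast a local data matrix can gain rank, and use localizability to bound the time at which it stops.

### 4.1 Informative Data

Following van Waarde et al. (2020), we call a record *informative* if all consistent pairs have the same set $\mathcal S_{d,L}$. Otherwise no method that knows only the graph and the record can determine this set. Define

$$D_j=\begin{bmatrix}[x(0)]_{\mathcal N_j}&\cdots&[x(T-1)]_{\mathcal N_j}\\ [u(0)]_j&\cdots&[u(T-1)]_j\end{bmatrix},\qquad X_j^+=\begin{bmatrix}[x(1)]_j&\cdots&[x(T)]_j\end{bmatrix}. \tag{5}$$

The *one-hop form* is the set of $d$-localized $\mathbf\Phi$ with $\Phi_x[0]=I$ such that, for all $i$, all $j\in\mathbf{out}_i(d+1)$ and all $t\le L-2$, some $G^i_{j,t}$ satisfies

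$$\begin{bmatrix}[\Phi^i_x[t]]_{\mathcal N_j}\\ [\Phi^i_u[t]]_j\end{bmatrix}=D_jG^i_{j,t},\qquad [\Phi^i_x[t+1]]_j=X_j^+G^i_{j,t}. \tag{6}$$

This combines the node-wise representation of Allibhoy and Cortés (2020) with the one-step representation of De Persis and Tesi (2020).

**Lemma 1.** Suppose $\mathcal S_{d,L}\ne\emptyset$. The following are equivalent:

1. The record is informative.
2. Every $D_j$ has full row rank $m_j$.
3. The one-hop form is exact.

Exactness of the Hankel form implies all three.

*Proof.* Write $\Theta_j=[\,[A]_{j\mathcal N_j}\ \ [B]_{jj}\,]$. A pair is consistent exactly when its block rows satisfy $X_j^+=\Theta_jD_j$.

Every member of either form is achievable for every consistent pair. Indeed, consider block row $j$ of (2) for $\mathbf\Phi^i$. If $j\in\mathbf{out}_i(d+1)$, it is a linear combination of recorded transitions of subsystem $j$. Otherwise $\mathcal N_j\cap\mathbf{out}_i(d)=\emptyset$, and all its terms vanish.

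If statement 2 holds, the consistent pair is unique, which gives statement 1. Also, for $\mathbf\Phi\in\mathcal S_{d,L}$ the first equation of (6) is solvable, and multiplying it by $\Theta_j$ gives the second. This proves statement 3.

Conversely, assume statement 1, statement 3, or exactness of the Hankel form. In each case every $\mathbf\Phi\in\mathcal S_{d,L}$ is achievable for every consistent pair. Let $(\xi,\mu)D_j=0$. Adding $(\xi,\mu)$ to a row of $\Theta_j$ preserves consistency. Subtracting the two versions of (2) gives

$$\xi[\Phi_x[t]]_{\mathcal N_j}+\mu[\Phi_u[t]]_j=0\qquad(t\le L-2,\ \mathbf\Phi\in\mathcal S_{d,L}).$$

For any $E$, we remain in $\mathcal S_{d,L}$ if we add $E$ to block $(j,j)$ of $\Phi_u[L-2]$ and $[B]_{jj}E$ to block $(j,j)$ of $\Phi_x[L-1]$. Hence $\mu E=0$ for all $E$, so $\mu=0$. Taking $t=0$ then gives $\xi=0$. ∎

Thus any record that determines the localized responses also identifies the model, even if the model is never computed.

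### 4.2 Rank Growth of Local Data

To treat both forms together, fix sets of subsystems $\mathcal W,\mathcal U$ and a depth $\ell\ge1$. Let $y(t)$ stack $[x]_{\mathcal W}$ and $[u]_{\mathcal U}$ over times $t,\dots,t+\ell-1$. For suitable matrices $C$ and $F=[M_{\ell-1}\ \cdots\ M_0]$,

$$y(t)=Cx(t)+F\begin{bmatrix}u(t)\\ \vdots\\ u(t+\ell-1)\end{bmatrix}=CA^tx_0+\sum_{s\ge0}M_{t+\ell-1-s}\,u(s), \tag{7}$$

where $M_{\ell+h}=CA^hB$ for $h\ge0$ and $M_h=0$ for $h<0$. Put $Y_k(u)=[y(0)\ \cdots\ y(k-1)]$. For $1\le k\le\infty$, define

$$\mathcal X_k=\operatorname{span}\{A^sx_0:0\le s<k\}+\sum_{0\le s<k-1}\operatorname{im}A^sB,\qquad \mathcal Y_k=C\mathcal X_k+\operatorname{im}F. \tag{8}$$

Set $\mathcal Y_0=\{0\}$ and $\delta_k=\dim\mathcal Y_k$. The columns of $Y_k(u)$ lie in $\mathcal Y_k$ for every input. The space $\mathcal X_\infty$ also appears in the fundamental lemma for uncontrollable systems (Yu et al., 2021). Finally, let

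$$K^\star=\max\{k+\delta_\infty-\delta_k:\ k\ge0,\ \delta_k<\delta_\infty\}, \tag{9}$$

with $K^\star=0$ if $\delta_\infty=0$.

**Lemma 2.** For every $(A,B,x_0)$, every $k$ and every input,

$$\operatorname{rank}Y_k(u)\le\rho_k:=\min_{0\le h\le k}(\delta_h+k-h),$$

with equality for almost every input. Consequently, $\operatorname{im}Y_k(u)=\mathcal Y_\infty$ for almost every input if $k\ge K^\star$, and for no input if $k<K^\star$.

The proof perturbs a matrix of maximal rank, in the manner of Flanders (1962).

*Proof.* The inequality holds because the first $h$ columns lie in $\mathcal Y_h$. Let $\bar\rho_k$ be the maximal rank of $Y_k(u)$. Minors are polynomials in $u$, so almost every input attains it. Since $\rho_0=0$ and $\rho_{k+1}=\min\{\rho_k+1,\delta_{k+1}\}$, it suffices to prove that $\bar\rho_{k+1}=\bar\rho_k$ implies $\bar\rho_{k+1}=\delta_{k+1}$.

Assume $\bar\rho_{k+1}=\bar\rho_k$. Choose $u^\circ$ with $\operatorname{rank}Y_k(u^\circ)=\bar\rho_k$, and let $J\subseteq\{0,\dots,k-1\}$ index a column basis. Near $u^\circ$ these columns remain independent and span $\operatorname{im}Y_{k+1}(u)$. Hence

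$$y(k)=\sum_{t\in J}c_t(u)\,y(t)$$

with smooth coefficients. Let $\eta Y_{k+1}(u^\circ)=0$. For $0\le h\le k+\ell-1$, differentiate this identity at $u^\circ$ with respect to $u(k+\ell-1-h)$ and multiply by $\eta$. The terms containing derivatives of $c_t$ vanish, leaving

$$\eta M_h=\sum_{t\in J}c_t(u^\circ)\,\eta M_{h-(k-t)}.$$

Every index on the right is smaller than $h$. By induction, $\eta M_h=0$ for $h\le k+\ell-1$. Then (7) gives $\eta CA^tx_0=0$ for $t\le k$. So $\eta$ annihilates $\mathcal Y_{k+1}$, and $\operatorname{rank}Y_{k+1}(u^\circ)=\delta_{k+1}$.

For the last claim, $k\ge K^\star$ gives $\rho_k=\delta_\infty$ directly. Conversely, $\rho_k=\delta_\infty$ forces $\delta_k=\delta_\infty$. Every $h$ with $\delta_h<\delta_\infty$ then satisfies $h<k$, and hence $\delta_h+k-h\ge\delta_\infty$. Thus $k\ge K^\star$. ∎

In a general network, a signal from far away may arrive late and raise the rank after a long pause. Localizability limits such pauses.

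**Lemma 3.** Let Assumption 1 hold, and put $\Omega=\mathbf{in}_{\mathcal W}(d)\cup\mathbf{in}_{\mathcal U}(d+1)$.

(a) If $\eta F=0$ and $\eta CA^hB=0$ for all $h<s$, then $\eta CA^s$ is supported on $\Omega$.

(b) For every $x_0$, $\ K^\star\le\max\{\delta_\infty,\ n_\Omega+1\}$.

*Proof.* (a) By (7), $\eta y(s)=\eta CA^sz$ along every trajectory starting at a state $z$, whatever its input. Let $z$ be supported on one subsystem $j\notin\Omega$. Follow the trajectory $(\Phi_x[t]z,\Phi_u[t]z)$ of an achievable $d$-localized response with horizon at least $s+\ell$. Its state vanishes on $\mathcal W$ and its input vanishes on $\mathcal U$. Hence $y(s)=0$, and $\eta CA^sz=0$.

(b) The term $k=0$ in (9) equals $\delta_\infty$. Take $k\ge1$ with $\kappa:=\delta_\infty-\delta_k>0$. Consider the following spaces of linear functionals on the $A$-invariant space $\mathcal X_\infty$:

$$\mathcal Z_s=\operatorname{span}\{\eta CA^h|_{\mathcal X_\infty}:\ \eta\in\mathcal Y_k^\perp,\ 0\le h\le s\}.$$

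On $\mathcal Y_k^\perp$, the map $\eta\mapsto\eta C|_{\mathcal X_\infty}$ has kernel $\mathcal Y_\infty^\perp$. So $\dim\mathcal Z_0=\kappa$.

For $s\le k-2$, the space $\mathcal Z_s$ annihilates $x_0$ and $\operatorname{im}B$ by (8). If $\mathcal Z_{s+1}=\mathcal Z_s$, it would be invariant under right multiplication by $A$. It would then annihilate all of $\mathcal X_\infty$, contradicting $\kappa>0$. Therefore $\dim\mathcal Z_{k-1}\ge\kappa+k-1$.

By (a), every generator of $\mathcal Z_{k-1}$ is the restriction of a row vector supported on $\Omega$. Hence $\kappa+k-1\le n_\Omega$. ∎

**Lemma 4.** Let Assumptions 1 and 2 hold, and let $\xi\ne0$ be supported on $\mathcal N_i$. There is a least $s\ge0$ with $\xi A^sB\ne0$. The vectors $\xi,\xi A,\dots,\xi A^s$ are linearly independent and supported on $\mathbf{in}_i(d+1)$. In particular, $s<n_{\mathbf{in}_i(d+1)}$.

*Proof.* Apply Lemma 3(a) with $\mathcal W=\mathcal N_i$, $\mathcal U=\{i\}$ and $\ell=1$. It shows that $\xi A^h$ is supported on $\mathbf{in}_i(d+1)$ whenever $\xi A^{h'}B=0$ for all $h'<h$.

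Suppose $\xi A^hB=0$ for all $h$. Then $(A,B)$ is uncontrollable. Moreover, all $\xi A^h$ are supported on $\mathbf{in}_i(d+1)$, so they are unchanged if $A$ is truncated to $\mathbf{in}_i(d+2)$. The truncated pair is then uncontrollable too, contradicting Assumption 2. So $s$ exists.

Finally, suppose $\sum_{h\le k}c_h\xi A^h=0$ with $k\le s$ and $c_k\ne0$. Multiplying by $A^{s-k}B$ gives $c_k\xi A^sB=0$, a contradiction. ∎

### 4.3 The Shortest Experiment

Let $\kappa_i(k)=n_{\mathcal N_i}-\dim[\mathcal X_k]_{\mathcal N_i}$. This counts the local state directions that no input can reveal in the first $k$ samples. Define

$$T_i^\star=\sup\Big(\{m_i\}\cup\{k+\kappa_i(k):\ k\ge1,\ \kappa_i(k)>0\}\Big),\qquad T^\star=\max_iT_i^\star. \tag{10}$$

**Theorem 1.** Let the noise-free network (1) satisfy Assumption 1. Fix any initial state $x_0$ and any horizon $L\ge2$.

(a) If $T\ge T^\star$, then for almost every input of length $T$ the record is informative and the one-hop form is exact.

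(b) If $T<T^\star$, then no input of length $T$ gives an informative record.

(c) For each $i$, either $T_i^\star=\infty$ or

$$T_i^\star\le\max\{\,n_{\mathcal N_i}+p_i,\ \ n_{\mathbf{in}_i(d+1)}+1\,\}. \tag{11}$$

Under Assumption 2, (11) holds for every $i$.

(d) If $(A,B)$ is controllable, the Hankel form is exact for almost every input of length

$$T\ge L-1+\max_i\max\{\,b_i,\ \ n_{\mathbf{in}_{\mathcal W_i}(d+1)}+1\,\}. \tag{12}$$

Here $b_i\le L(n_{\mathcal W_i}+p_{\mathcal W_i})$ is the dimension of the space of length-$L$ network trajectories restricted to $\mathcal W_i$.

*Proof.* Take $\mathcal W=\mathcal N_i$, $\mathcal U=\{i\}$ and $\ell=1$. Then $Y_T=D_i$, $\ \Omega=\mathbf{in}_i(d+1)$, and $\delta_k=m_i-\kappa_i(k)$ for $k\ge1$.

If $\delta_\infty<m_i$, then $T_i^\star=\infty$ and $D_i$ never has full row rank. Otherwise $T_i^\star=K^\star$. By Lemma 2, $D_i$ then has full row rank for almost every input when $T\ge T_i^\star$, and for no input when $T<T_i^\star$. A finite union of null sets is null, so Lemma 1 gives (a) and (b).

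Lemma 3(b) gives (11) whenever $\delta_\infty=m_i$. Under Assumption 2, Lemma 4 shows that no nonzero $\xi$ supported on $\mathcal N_i$ annihilates $\mathcal X_\infty$. So $\delta_\infty=m_i$, which proves (c).

For (d), take $\mathcal W=\mathcal U=\mathcal W_i$ and $\ell=L$. Up to row order, the Hankel matrix in (4) is $Y_{T-L+1}$. Controllability gives $\mathcal X_\infty=\mathbb R^n$, so $\mathcal Y_\infty$ is the space of all restricted trajectories and $\delta_\infty=b_i$. By Lemmas 2 and 3(b), almost every input satisfying (12) makes this space the image of the Hankel matrix. It contains the columns of $[\mathbf\Phi^i]_{\mathcal W_i}$ for every $\mathbf\Phi\in\mathcal S_{d,L}$. Hence the Hankel form contains $\mathcal S_{d,L}$. The reverse inclusion was shown in the proof of Lemma 1. ∎

Part (b) covers adaptive designs, since each produces some input sequence. Part (a) holds with probability one for any causal controller plus an arbitrarily small independent dither with a density. Indeed, the input sequence then has a joint density.

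**Corollary 1.** Under Assumptions 1 and 2, fix $x_0$ and let $T=\max_i\max\{m_i,\ n_{\mathbf{in}_i(d+1)}+1\}$. For almost every input of length $T$, replacing $\mathcal S_{d,L}$ in (3) by the one-hop form changes neither the feasible nor the optimal responses. The same record serves every horizon, cost and constraint set.

*Proof.* Apply Theorem 1, and note that the rank condition in Lemma 1 does not involve $L$. ∎

The constraints (6) separate over block columns, as the distributed solver of Amo Alonso et al. (2021) requires.

**Remark 2.** The bound (11) is attained for every $d\ge1$. Take the directed scalar path $[x(t+1)]_j=[x(t)]_{j-1}+[u(t)]_j$ with $N\ge d+1$, and remove the inputs of subsystems $2,\dots,d+1$. This network is controllable and $d$-localizable. From $x_0=0$, subsystem $i=d+1$ has $\kappa_i(d+1)\ge1$, so $T_i^\star\ge d+2=n_{\mathbf{in}_i(d+1)}+1$. The case $N=d+1$ also shows that controllability alone gives no bound independent of $N$.

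### 4.4 Inputs Fixed in Advance

One might hope to repair the earlier theorem by a different condition on the input alone. The next result shows that such a condition cannot, in general, have size-independent length.

**Theorem 2.** Let $m=\max_i m_i$.

(a) Suppose $(\xi,A)$ is observable for some $\xi$ supported on some $\mathcal N_i$. For every input of length $T\le n$, some initial state makes the rows of $D_i$ dependent.

(b) Suppose $(A,B)$ is controllable. Almost every input of length $T\ge n+m$ gives every $D_i$ full row rank, simultaneously for all initial states.

*Proof.* (a) The rows $\xi A^t$, $t<T$, are independent. We can therefore choose $x_0$ to cancel the forced response and obtain $\xi x(t)=0$ for all $t<T$.

(b) We count dimensions, as in Sontag (2002). Fix $i$ and a unit vector $\eta=(\xi,\mu)$. We claim that the linear map $(x_0,u)\mapsto\eta D_i$ is onto $\mathbb R^T$.

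If $\mu\ne0$, entry $t$ can be assigned using $u(t)$, in increasing order of $t$. Otherwise let $s$ be least with $\xi A^sB\ne0$. The vectors $\xi,\dots,\xi A^s$ are independent by the last step of the proof of Lemma 4. So $x_0$ assigns entries $0,\dots,s$, and $u(t-s-1)$ assigns each later entry $t$. This proves the claim.

The set of $(\eta,x_0,u)$ with $\|\eta\|_2=1$ and $\eta D_i=0$ is therefore a manifold of dimension $(m_i-1)+n+pT-T<pT$. Its projection onto the inputs has measure zero. ∎

## 5 Distributed and Localized Algorithm for Data Collection

We now use feedback to obtain a deterministic guarantee that holds for every initial state.

### 5.1 A Local Pulse Rule

For one fully measured system, van Waarde (2021) and Gramlich and Ebenbauer (2022) intervene only when the next sample would fail to raise the rank. We run this rule on overlapping neighborhoods and prevent nearby interventions from coinciding.

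Fix a radius $r$, and let $\mathcal B_j$ be the union of all sets $\mathbf{in}_i(r+1)$ that contain $j$. Note that $l\in\mathcal B_j$ if and only if $j\in\mathcal B_l$. Put

$$q=\max_j\,(n_{\mathcal B_j}+p_{\mathcal B_j}).$$

Let $v_j(t)$ stack $[x(t)]_{\mathcal B_j}$ and $[u(t)]_{\mathcal B_j}$, and let $V_j(t)=[v_j(0)\ \cdots\ v_j(t-1)]$. Given a nominal input $\bar u(t)$, such as that of an existing controller, let $\bar v_j(t)$ be $v_j(t)$ with $\bar u(t)$ in place of $u(t)$. The local test is

$$\bar v_j(t)\in\operatorname{im}V_j(t). \tag{13}$$

> **Algorithm 1.** Given a pulse size $\alpha>0$, at each time $t$:
>
> 1. Each subsystem $j$ collects $\bar v_j(t)$ from $\mathcal B_j$.
> 2. It is *ready* if it passes the test and has an input coordinate that has not been pulsed.
> 3. Select an inclusion-maximal set of ready subsystems in which no two distinct members $j,l$ have $l\in\mathcal B_j$.
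> 4. Apply $\bar u(t)$, except that each selected subsystem adds $\alpha$ to one of its unpulsed coordinates. Each subsystem $j$ records $v_j(t)$.

Step 3 is local. Color the subsystems offline so that distinct $j,l$ with $l\in\mathcal B_j$ have different colors; greedy coloring uses at most $q$ colors. At each time, go through the colors in order and select each ready $j$ for which no member of $\mathcal B_j$ has yet been selected. This takes at most $q$ rounds of local messages per time step.

### 5.2 Theoretical Guarantees

#### 5.2.1 Noise-free Data

**Theorem 3.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with $r=d+1$ and test (13). For every initial state, nominal input and $\alpha>0$, the record of length $T=3q$ is informative and the one-hop form is exact. Each input coordinate departs from its nominal value exactly once.

*Proof.* First, all pulses occur before time $2q$. Suppose $j$ still has an unpulsed coordinate after $2q$ steps. Fewer than $q$ of these steps contain a pulse in $\mathcal B_j$. At every other step $v_j(t)=\bar v_j(t)$, and $j$ fails the test, by maximality in Step 3. The rank of $V_j$ thus increases more than $q$ times, which is impossible.

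When a coordinate of $j$ is pulsed, it is the only pulse in $\mathcal B_j$ at that time. Its unit vector $e$ therefore satisfies

$$\alpha e=v_j(t)-\bar v_j(t)\in\operatorname{im}V_j(2q).$$

Since $\mathbf{in}_i(r+1)\subseteq\mathcal B_j$ for every $j\in\mathbf{in}_i(r+1)$, we obtain the following fact.

$(*)$ *If $\zeta,\mu$ are supported on $\mathbf{in}_i(r+1)$ and $\zeta x(t)+\mu u(t)=0$ for all $t<2q$, then $\mu=0$.*

Now let $(\xi,\mu_0)D_i=0$, and put $\mu_s=\xi A^{s-1}B$ for $s\ge1$. The dynamics give

$$\xi x(t+s)+\mu_0u(t+s)=\xi A^sx(t)+\sum_{k=0}^s\mu_k\,u(t+s-k), \tag{14}$$

and the left side vanishes when $t+s<T$. Taking $s=0$ and using $(*)$ gives $\mu_0=0$.

Suppose $\xi\ne0$, and let $s\ge1$ be least with $\mu_s\ne0$. By Lemma 4, such an $s$ exists, $s\le n_{\mathbf{in}_i(d+1)}\le q$, and $\xi A^{s-1}$ is supported on $\mathbf{in}_i(d+1)$. Hence $\xi A^s$ and $\mu_s$ are supported on $\mathbf{in}_i(d+2)$. Equation (14) now reads $\xi A^sx(t)+\mu_su(t)=0$ for $t<2q$. Then $(*)$ gives $\mu_s=0$, a contradiction.

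So every $D_i$ has full row rank, and Lemma 1 applies. ∎

#### 5.2.2 Bounded Disturbances

Suppose now that the record obeys $x(t+1)=Ax(t)+Bu(t)+w(t)$. The disturbance is unknown and arbitrary, subject to $\|w(t)\|_\infty\le\epsilon$.

**Assumption 3.** There are known constants $a,\Gamma\ge1$ and an integer $\nu\ge1$ with the following properties. Every row of $[A\ B]$ has 1-norm at most $a$. The signals satisfy $\|x_0\|_\infty\le a$ and $\|\bar u(t)\|_\infty\le a(1+\|x(t)\|_\infty)$. For every $i$ and every $\xi$ supported on $\mathcal N_i$,

$$\|\xi\|_1\le\Gamma\sum_{s=0}^{\nu-1}\|\xi A^sB\|_1. \tag{15}$$

Stability is not required. By Lemma 4, Assumptions 1 and 2 imply (15) with $\nu=\max_i n_{\mathbf{in}_i(d+1)}$ and some $\Gamma$. For each $i$, the inequality involves only blocks within $\nu$ hops of $i$.

We replace (13) by the test

$$\bar v_j(t)^\top\Lambda_j(t)^{-1}\bar v_j(t)\le\gamma^2,\qquad \Lambda_j(t)=\lambda^2I+V_j(t)V_j(t)^\top. \tag{16}$$

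Given $\beta,\sigma>0$, the *relaxed one-hop form* modifies (6) in two ways. Each column of $G^i_{j,t}$ must have 1-norm at most $\beta/\sigma$. The second equation need only hold up to an entrywise error $\epsilon\beta/\sigma$. These constraints are convex and still separate over block columns.

**Theorem 4.** Under Assumption 3, take $r=\nu$ and $T=(\nu+3)q+\nu$. There are $\gamma,\lambda,\sigma>0$, depending only on $(a,\Gamma,\nu,q,\alpha)$, such that Algorithm 1 with test (16) has the following properties whenever $\epsilon\le\sigma$.

(a) $\|\eta D_i\|_\infty\ge\sigma\|\eta\|_1$ for all $i$ and all row vectors $\eta$.

(b) The relaxed one-hop form contains every $\mathbf\Phi\in\mathcal S_{d,L}$ whose entries are at most $\beta$ in absolute value. Each of its members is $d$-localized and satisfies the recursion (2) with entrywise error at most $2\epsilon\beta/\sigma$.

*Proof.* Put $T_0=(\nu+3)q$. We will choose $\sigma\le1$, so we may assume $\epsilon\le1$. All states and inputs of the experiment then have entries bounded by some $R=R(a,\alpha,T)$, regardless of when the pulses occur. Let $\gamma\ge1$ and

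$$\lambda=R\sqrt{T_0}\,\gamma^{-(\nu+2)}.$$

Below, $c$ denotes constants that depend only on $(a,\Gamma,\nu,q,\alpha)$ and not on $\gamma$.

*Step 1: all pulses occur before $T_0$.* We use the determinant potential argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Suppose $j$ has not finished by then. As in Theorem 3, at more than $(\nu+2)q$ steps it fails the test and $v_j=\bar v_j$. Each such step multiplies $\det\Lambda_j$ by more than $1+\gamma^2$, and no step decreases it. This contradicts the bound

$$\det\big(\lambda^{-2}\Lambda_j(T_0)\big)\le(1+T_0R^2/\lambda^2)^q=(1+\gamma^{2(\nu+2)})^q\le(1+\gamma^2)^{(\nu+2)q},$$

which follows from the arithmetic–geometric mean inequality for the eigenvalues.

*Step 2: a quantitative form of $(*)$.* At a pulse of $j$, put $g=V_j^\top\Lambda_j^{-1}\bar v_j$ and $g'=\lambda\Lambda_j^{-1}\bar v_j$. Then $\bar v_j=V_jg+\lambda g'$, and $\|g\|_2^2+\|g'\|_2^2\le\gamma^2$ by (16). The pulsed coordinate therefore satisfies

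$$\alpha e=v_j(t)-V_j(t)g-\lambda g',\qquad \|g\|_1\le\gamma\sqrt{T_0},\quad \|g'\|_\infty\le\gamma.$$

Multiply by a row vector $(\zeta,\mu)$ supported on $\mathbf{in}_i(\nu+1)$. Summing absolute values over the at most $q$ input coordinates of that set gives

$$\|\mu\|_1\le c\gamma\max_{t<T_0}|\zeta x(t)+\mu u(t)|+c\gamma^{-(\nu+1)}\|(\zeta,\mu)\|_1. \tag{17}$$

*Step 3: proof of (a).* Let $\eta=(\xi,\mu_0)$ have $\|\eta\|_1=1$, and define $\mu_s$ as before. Put

$$E=\|\eta D_i\|_\infty+\epsilon,\qquad \Sigma_s=\sum_{k=0}^s\|\mu_k\|_1,\qquad \Sigma_{-1}=0.$$

For $s\le\nu$, the disturbance adds a term of size at most $c\epsilon$ to (14). Thus, for $t<T_0$,

$$|\xi A^sx(t)+\mu_su(t)|\le c(E+\Sigma_{s-1}).$$

The vector $(\xi A^s,\mu_s)$ is supported on $\mathbf{in}_i(\nu+1)$ and has 1-norm at most $a^s$. So (17) yields

$$\Sigma_s\le c\big(\gamma\Sigma_{s-1}+\gamma E+\gamma^{-(\nu+1)}\big),\qquad s=0,\dots,\nu.$$

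Iterating gives $\Sigma_\nu\le c(\gamma^{\nu+1}E+\gamma^{-1})$. By (15), $1\le\Gamma\Sigma_\nu$. Hence

$$1\le c_0(\gamma^{\nu+1}E+\gamma^{-1})$$

for a constant $c_0\ge1$ independent of $\gamma$. Choose $\gamma=2c_0$ and $\sigma=\tfrac12\gamma^{-(\nu+2)}$. Then $E\ge2\sigma$, and (a) follows from $\epsilon\le\sigma$.

*Step 4: proof of (b).* The image of the unit 1-norm ball under $D_j$ has support function $\eta\mapsto\|\eta D_j\|_\infty$. By (a), it contains the $\infty$-norm ball of radius $\sigma$. Every vector with entries at most $\beta$ in absolute value is therefore $D_jg$ for some $g$ with $\|g\|_1\le\beta/\sigma$.

The entries of $X_j^+-\Theta_jD_j$ are disturbances, so $\|X_j^+g-\Theta_jD_jg\|_\infty\le\epsilon\beta/\sigma$ whenever $\|g\|_1\le\beta/\sigma$. This proves the first claim. For $j\in\mathbf{out}_i(d+1)$, the second claim follows by adding the slack allowed in the relaxed form. The remaining block rows of (2) vanish by locality. ∎

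## 6 Benchmark Example

We evaluate the results on the chain studied by Amo Alonso et al. (2021). All the numbers below are derived analytically.

### 6.1 Setup

Subsystem $i$ has state $(\theta_i,\omega_i)$ and a scalar input, with

$$[A]_{ii}=\begin{bmatrix}1&\Delta t\\ *&*\end{bmatrix},\qquad [A]_{ij}=\begin{bmatrix}0&0\\ c_{ij}&0\end{bmatrix}\ \ (|i-j|=1),\qquad [B]_{ii}=\begin{bmatrix}0\\1\end{bmatrix}.$$

Here $\Delta t$ and the $c_{ij}$ are nonzero, and the starred entries are arbitrary. Their base case is $N=64$ and $d=2$, with a five-step prediction, so $L=6$.

The inputs can cancel every coupling, so Assumption 1 holds for all $d\ge0$. Also $\operatorname{im}[B\ AB]=\mathbb R^n$. However, the relation $\theta_j(t+1)=\theta_j(t)+\Delta t\,\omega_j(t)$ prevents any subsystem's state from being PE of order 2. Conditions that require PE of neighboring or boundary states therefore never apply to this network.

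### 6.2 Optimal Length

We have $m_i\le7$, with equality at interior subsystems. Moreover $\kappa_i(1)\le6$, $\kappa_i(2)\le3$, and $\kappa_i(k)=0$ for $k\ge3$. Hence

$$T^\star=7$$

for every $N\ge3$, every $x_0$, and all $d$ and $L$. In the base case, the earlier hypothesis asks seven inputs to be PE of order 16, which takes at least $8\cdot16-1=127$ samples.

For the Hankel form, $\mathcal W_i$ contains at most nine subsystems. A window is determined by at most 18 initial states, 54 input values and 10 values of the two adjacent angles, so $b_i\le82$. Since $\delta_1\ge2$ and $\delta_3=\delta_\infty$, equation (9) gives $K^\star=b_i$. By Lemma 2, almost every input of length 87 makes the Hankel form exact.

### 6.3 Scalability

The chain is observable from $\theta_1$: an unforced trajectory with $\theta_1\equiv0$ has $\omega_1\equiv0$, then $\theta_2\equiv0$, and so on. By Theorem 2, the shortest fixed input that is informative for all initial states has length between $2N+1$ and $2N+7$. In particular, when $N=64$, every input of length 127 fails for some initial state.

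Algorithm 1 may be run with $d=0$, because the rank condition of Lemma 1 does not involve $d$. Then $q\le27$, so 81 steps suffice for every $N$ and every initial state.

## 7 Conclusion

For noise-free localizable networks with a known graph, we found the exact length of the shortest experiment that determines the localized system responses. Whenever this length is finite, it is bounded by local dimensions, and almost every input attains it. Inputs fixed in advance cannot in general do the same for all initial states. Under global or local controllability, a deterministic local feedback rule can, with a longer but still local experiment.

The lengths in Theorems 3 and 4 are not claimed to be optimal, and the noise tolerance in Theorem 4 may be small. That theorem bounds the error in the achievability constraint. Turning this bound into closed-loop guarantees for constrained MPC remains to be done.
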